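# Deterministic Posted Pricing under Worst-Case Time Discounts: A Tight Square-Root Barrier, Even with a Monotone Hazard Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Romano, Tartaglia, Marchesi, and Gatti (2021). One item is offered to agents who arrive by a Poisson process, with i.i.d. valuations from an unknown distribution on $[1,h]$ and a known time discount. A deterministic mechanism is a price function of time. For distributions with a monotone hazard rate (MHR), those authors guarantee a positive competitive ratio that depends on the market. We determine how far this guarantee can be improved in the worst case over markets.

For every $h>1$ and $\varepsilon>0$, we construct a market with a convex discount in which no deterministic mechanism has ratio above $h^{-1/2}+\varepsilon$ on MHR distributions. Conversely, as $h\to\infty$, every market admits a deterministic mechanism with ratio $(1-o(1))h^{-1/2}$ on all distributions. In the hard markets, a deterministic mechanism with ratio $r\in[1/2,1)$ for identical valuations has ratio $O(h^{-r})$ on MHR distributions, and this is tight. Randomizing over $m\le\ln h$ price functions gives worst-case ratio $\Theta(h^{-1/(m+1)}/m)$.

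Polynomial bounds for MHR distributions require exponentially many expected arrivals. For unrestricted distributions, polynomially many suffice. Under the discount $(1+t)^{-\alpha}$ with $0<\alpha<1$, and with a large enough arrival rate and horizon, the best deterministic ratio is $h^{-(1-\alpha)/(2-\alpha)}$ up to logarithmic factors.

## 1 Introduction

A posted-price mechanism shows a price to agents who arrive one at a time, and it stops at the first acceptance. A seller who knows only the range $[1,h]$ of the valuations has to try many price scales, and trying a low one may end the sale too early. Babaioff et al. (2017) studied this tension for a known number of agents with undiscounted valuations. They showed that deterministic mechanisms can be forced to lose a factor $\Omega(\log h/\log\log h)$ on unrestricted distributions. For distributions with a *monotone hazard rate* (MHR), a constant factor suffices once the number of agents is a large enough power of $\log h$.

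Romano et al. (2021) brought time into the problem through Poisson arrivals and an arbitrary non-increasing discount. They designed a mechanism $\mathcal M_{\rm C}$ for the *identical valuation* (IV) setting, in which all agents share one unknown valuation. They then applied it to the *random valuation* (RV) setting and bounded its ratio on MHR distributions by a positive constant. That constant is independent of the distribution, but it depends on $h$, the arrival rate, the horizon, and the discount.

This leaves three questions. How small can the constant be? Can another mechanism do much better? Is a mechanism designed for identical valuations a sound choice for random ones? In this work we answer them in the worst case over markets.

**Original Contributions.** We construct a family of hard markets and prove three impossibility results for MHR distributions, each with a matching mechanism.

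- *Deterministic mechanisms.* The best ratio that can be guaranteed in every market is $(1-o(1))/\sqrt h$ as $h\to\infty$, both for MHR and for unrestricted distributions (Theorems 1 and 4). In this worst case, the MHR condition does not even improve the leading constant.
- *Identical versus random valuations.* In the hard markets, the best MHR ratio of a deterministic mechanism with IV ratio at least $r\in[1/2,1)$ is $\Theta(h^{-r})$ (Theorems 2 and 5). The MHR ratio of $\mathcal M_{\rm C}$ is at most $1/h$ in the limit (Corollary 1). Always posting the minimum price already guarantees $1/h$.
- *Randomized mechanisms.* Lotteries over $m\le\ln h$ price functions have optimal worst-case ratio $\Theta(h^{-1/(m+1)}/m)$, and arbitrary lotteries have $\Theta(1/\log h)$ (Theorems 3 and 6).

A shortage of agents plays no role in these bounds, since the best IV ratio in the hard markets tends to $1$. The hard markets are, however, very large, and exponential size is unavoidable for a polynomial bound on MHR distributions. We therefore also study hyperbolic discounts with unrestricted distributions, where we find the exact exponent of $h$ already in markets of polynomial size (Theorem 7). To our knowledge, earlier impossibility results for single-item posted pricing with unknown i.i.d. valuations were only logarithmic in $h$.

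**Other Related Works.** The closest construction is the lower bound of Babaioff et al. (2009) for the discounted secretary problem. From it we take the idea of epochs of growing length, in which rarer and larger values become visible.

The rates $\sqrt h$ and $\log h$ are classical for online search with *adversarial* prices (El-Yaniv et al. 2001). Clemente et al. (2016) obtained $h^{1/(m+1)}$ for the best of $m$ search strategies. Those bounds do not directly apply here. Our valuations come from one MHR distribution, the discount is continuous and known, and a deterministic price function can use the randomness of the agents to sell with any desired probability.

Stopping with a known distribution and a discount or random horizon is studied by Alijani et al. (2020), Giambartolomei, Mallmann-Trenn, and Saona (2024), and Kim and Perchet (2026). Penumatsa and Udwani (2026) consider pricing with deadlines and correlated buyers. Correa et al. (2019) treat unknown distributions when values are observed and undiscounted.

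## 2 Preliminaries

A *market* consists of an arrival rate $\lambda$, a horizon $T$, and a continuous non-increasing discount $\xi$ with $\xi(0)=1$ and $\xi(T)=0$. We set $\xi=0$ after $T$. Unless stated otherwise, we rescale time so that $\lambda=1$. We write $\Xi(t)=\int_0^t\xi$.

Agent $i$ arrives at time $W_i$ and has initial valuation $V_i$, drawn independently from a distribution $F$ on $[1,h]$. Let $G(p)=\mathbb P\{V_i\ge p\}$.

As in Romano et al. (2021), a *deterministic mechanism* is a measurable price function of time, which may depend on $h$ and on the market. We write the price as $\xi(t)q(t)$ and call $q$ the *undiscounted price*. Agent $i$ accepts if $V_i\ge q(W_i)$. The item is unsold at time $t$ with probability $e^{-A(t)}$, where $A(t)=\int_0^tG(q(s))\,ds$. The expected revenue is

$$R_F(q)=\int_0^\infty \xi(t)\,q(t)\,G(q(t))\,e^{-A(t)}\,dt .$$

Replacing $q$ by $\max\{1,q\}$ never lowers the revenue, so in impossibility results we assume $q\ge1$.

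A *randomized mechanism* draws a price function before the sale starts. It is an *$m$-lottery* if it draws from at most $m$ functions.

The mechanism $\mathcal M_{\rm C}$ uses $q(t)=h\exp(t-\Xi(t)/k)$ until the time $t_0$ at which this reaches $1$, and $q=1$ afterwards. The constant $k$ is chosen so that the revenue is $kv$ when all agents have valuation $v$.

### Performances of Posted-Price Mechanisms

Let $\mathrm{OPT}_F$ be the best expected revenue of a mechanism that knows $F$. We use only that

$$\sup_qR_F(q)\le \mathrm{OPT}_F\le P_F:=\mathbb E\big[\max_iV_i\,\xi(W_i)\big].$$

All our RV guarantees hold against the stronger benchmark $P_F$.

**Definition 1.** The ratios $\rho_{\rm IV}(\mathcal M)$, $\rho_{\rm MHR}(\mathcal M)$, and $\rho_{\rm all}(\mathcal M)$ are the infima of $R_F(\mathcal M)/\mathrm{OPT}_F$ over the following distributions on $[1,h]$, respectively: point masses, distributions with a density $f$ whose hazard rate $f/G$ is non-decreasing, and all distributions.

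The mechanism $q\equiv1$ has $\rho_{\rm all}\ge1/h$ in every market. We also need two elementary estimates. The first is the usual threshold bound from prophet inequalities (Samuel-Cahn 1984). Proofs of all results are deferred to the Appendix.

**Lemma 1.**

(a) *If $h\,\xi(u)\le\ell\le h$, then $P_F\le\ell+\Xi(u)\int_\ell^hG$.*

(b) *If $\xi q\ge\theta>0$ on $(0,s)$ and $\int_0^s\xi\, q\,G(q)\,dt\ge Q$, then $R_F(q)\ge\theta(1-e^{-Q/\theta})$.*

## 3 Limits in the Random Valuation Setting

Fix $h>1$. We write $o_N(1)$ for a quantity that vanishes as $N\to\infty$, uniformly over mechanisms and distributions. It may depend on $h$ and, where present, on $r$.

### A Hard Market

For an integer $N\ge2$, let

$$\Delta=\frac{h-1}{N^2+N+1},\qquad b=\frac{3\ln N}{\Delta},\qquad B=N^2(N^2+1)^N\,b .$$

Starting from $T_0=0$ and $\gamma_1=0$, define for $i=1,\dots,N$

$$T_i=T_{i-1}+\frac{Nh}{\Delta}\,e^{(B+\gamma_i)h},\qquad \gamma_{i+1}=\gamma_i+\frac{\ln(N^2T_i)}{\Delta}.\tag{1}$$

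*Epoch $i$* is the interval $[T_{i-1},T_i)$. The market $\mathcal H_N$ has rate $1$ and horizon $T_N$. Its discount is linear on each epoch, with $\xi(T_i)=d_i:=1-i/N$. The epochs get longer, so $\xi$ is convex. Moreover, $\xi\ge1-1/N$ on $[0,N]$.

A *ladder* is a sequence $x$ with $1\le x_1\le\dots\le x_N\le h$. The next lemma shows that a single MHR distribution can imitate an adversary who raises the valuation to $x_i$ in epoch $i$ without warning. The number $w_i$ is essentially the probability of selling in epoch $i$ above the minimum price.

**Lemma 2.** *Let $\mathcal M$ be a randomized mechanism in $\mathcal H_N$. To every ladder $x$ one can assign an MHR distribution $F_x$ with support $[1,h]$, and numbers $w_i=w_i(x)\ge0$ with $\sum_iw_i\le1$, such that:*

1. *$w_i$ depends only on $x_1,\dots,x_i$.*
2. *$\mathrm{OPT}_{F_x}\ge\max_id_{i-1}x_i-o_N(1)$.*
3. *$R_{F_x}(\mathcal M)\le1-\sum_iw_i+\sum_iw_id_ix_i+o_N(1)$.*
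4. *If $\mathcal M$ is an $m$-lottery with $m\le N$, there are indices $\iota_1(x),\dots,\iota_m(x)$ outside which the $w_i$ sum to at most $2/N$. Changing $x$ only after position $\iota_k(x)$ does not change $\iota_k$.*

Property 4 is what separates deterministic from randomized mechanisms. A price function can sell with an intermediate probability at the minimum price, because it knows how often that price is accepted. At higher prices we tune the acceptance rate so that it cannot.

### Bounding the Ratio of Deterministic Mechanisms

**Theorem 1.** *In $\mathcal H_N$, every deterministic mechanism has $\rho_{\rm MHR}\le h^{-1/2}+o_N(1)$.*

The proof keeps the valuation at $\sqrt h$ until the mechanism goes for it, and then raises it to $h$.

A good IV ratio makes matters worse. It forces the mechanism to try every price scale early, so the item is rarely still available when the tail of the distribution appears.

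**Theorem 2.** *Fix $r\in[1/2,1)$ and let $C_r=r^{-2r}(1-r)^{-(1-r)}$. In $\mathcal H_N$, every deterministic mechanism with $\rho_{\rm IV}\ge r$ has*

$$\rho_{\rm MHR}\le C_r\,h^{-r}+o_N(1).$$

The constant $C_r$ decreases from $2\sqrt2$ to $1$ as $r$ goes from $1/2$ to $1$.

**Corollary 1.** *In $\mathcal H_N$, we have $\rho_{\rm IV}(\mathcal M_{\rm C})=1-o_N(1)$ and $\rho_{\rm MHR}(\mathcal M_{\rm C})\le1/h+o_N(1)$.*

This does not contradict Theorem 3 of Romano et al. (2021), whose constant depends on the market. It shows that no guarantee for $\mathcal M_{\rm C}$ in terms of $h$ alone can beat the trivial one.

### Bounding the Ratio of Randomized Mechanisms

**Theorem 3.** *Let $N$ be large enough in terms of $h$. In $\mathcal H_N$, every randomized mechanism has $\rho_{\rm MHR}\le6/\ln h$. Every $m$-lottery with $m\le\ln h$ has*

$$\rho_{\rm MHR}\le\frac{16}{m\,h^{1/(m+1)}} .$$

Here the adversary raises the valuation repeatedly. It chooses each moment so that the part of the range $[1,h]$ it consumes is paid for by the sale probability that the mechanism has spent.

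## 4 Matching Mechanisms

### Asymptotically Optimal Mechanism for a General Discount

The main ingredient is a sequence of markdowns, each stopped at a floor set by the *future* discount. We run it on the clock $\Xi$. Let $D(y)$ be the value of $\xi$ when $\Xi$ reaches $y$, with $D(y)=0$ for $y\ge\Xi(T)$. For $j\in\mathbb Z$, *block $j$* consists of the times with $\Xi(t)\in[2^j,2^{j+1})$. In block $j$, set

$$q^\circ(t)=h\cdot\max\Big\{\big(2-2^{-j}\,\Xi(t)\big)^2,\ D(2^{j+2})\Big\}.$$

**Lemma 3.** *For every market, every $F$, and every $0<\ell<P_F$,*

$$R_F(q^\circ)\ge\frac{\ell^2}{h}\left(1-\exp\left(-\frac{P_F-\ell}{8\ell}\sqrt{\frac h\ell}\right)\right).$$

*In particular, $R_F(q^\circ)\ge P_F^2/(25h)$.*

This guarantee is weak when $P_F$ is small, so we precede it with a short opening. After an opening of length $\tau$, the *residual market* has discount $\xi(\tau+t)/\xi(\tau)$. We write $P'$ for the value of $P_F$ in that market, and $R'$ for the revenue of the mechanism run there. If $\xi(\tau)=0$, we set both to zero.

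For $\eta\in(0,1/4]$, the *$\eta$-opening* lasts for time $\ln2$ and uses

$$q(t)=\max\Big\{1,\ h\exp\big(-(1+\ln h)\,\Xi(t)/\Xi(\eta)\big)\Big\}.$$

Until time $\eta$, it runs through the log-uniform prices familiar from robust monopoly pricing (Eren and Maglaras 2010). It then posts the minimum price.

**Lemma 4.** *The $\eta$-opening earns at least $\eta\,\Xi(\ln2)\,\mathbb E[V]/(2+2\ln h)$. If it is followed by any mechanism, the total revenue $R$ satisfies*

$$\frac{P_F}{R}\le\frac{2+2\ln h}{\eta}+\frac{2}{1-2\eta}\cdot\frac{P'}{1+R'} .$$

Combining the two lemmas with the inequality $1+R'\ge2\sqrt{R'}$ gives the sharp constant.

**Theorem 4.** *As $h\to\infty$, every market admits a deterministic mechanism with*

$$\rho_{\rm all}\ge\big(1-O(h^{-1/4}\ln h)\big)\,h^{-1/2},$$

*where the implied constant is absolute.*

Theorems 1 and 4 together give our main result.

**Corollary 2.** *For both $\rho=\rho_{\rm MHR}$ and $\rho=\rho_{\rm all}$,*

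$$\lim_{h\to\infty}\ \sqrt h\ \inf_{\text{markets}}\ \sup_{\mathcal M\text{ deterministic}}\rho(\mathcal M)=1 .$$

### A Mechanism for Both Settings

Let $r\in[1/2,1)$, $a=r/(1-r)$, and $\tau_r=a\ln h+\ln\frac1{1-r}$. Mechanism $\mathcal M_r$ uses $q(t)=\max\{1,he^{-t/a}\}$ until time $\tau_r$, and then runs $q^\circ$ in the residual market. Its opening is the undiscounted version of $\mathcal M_{\rm C}$ for horizon $\tau_r$. The difference is that the price goes back up afterwards.

**Theorem 5.** *In every market, $\rho_{\rm IV}(\mathcal M_r)\ge r\,\xi(\tau_r)$ and $\rho_{\rm all}(\mathcal M_r)\ge\xi(\tau_r)\,h^{-r}/14$.*

In $\mathcal H_N$ we have $\xi(\tau_r)=1-o_N(1)$. Applying Theorem 5 with a parameter slightly above $r$ shows that Theorem 2 is tight up to an absolute constant.

### A Lottery over Few Price Functions

Following the $\frac14$-opening with a random one of the geometric reservation prices of Clemente et al. (2016) matches Theorem 3.

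**Theorem 6.** *For every market and every $m\ge1$, some $m$-lottery has $\rho_{\rm all}\ge1/(20\,m\,h^{1/(m+1)})$.*

For $h\ge e$, the choice $m=\lfloor\ln h\rfloor$ gives $\rho_{\rm all}\ge1/(55\ln h)$.

### The Exponent for a Hyperbolic Discount

The horizon of $\mathcal H_N$ is doubly exponential in $N\log N$, and we have not optimized it. Some exponential growth is necessary. For an MHR distribution, the expected maximum of $n\ge1$ samples is at most $(1+\ln n)\mathbb E[V]$ (see Babaioff et al. 2017). Splitting at time $\ln2$ gives

$$P_F=O(\ln(2+\lambda T))\,\Xi(\ln2)\,\mathbb E[V].$$

By Lemma 4, the $\frac14$-opening alone then has $\rho_{\rm MHR}=\Omega\big(1/((1+\ln h)\ln(2+\lambda T))\big)$. Thus an MHR bound of $h^{-\Omega(1)}$ requires $\lambda T\ge\exp(h^{\Omega(1)})$.

Without the MHR condition, a standard discount and a market of polynomial size suffice.

**Theorem 7.** *Fix $\alpha\in(0,1)$ and let $K=h^{(1-\alpha)/(2-\alpha)}$. In the original time units, let $\lambda\ge h$, $T\ge h^{1/\alpha}$, and $\xi(t)=(1+t)^{-\alpha}\min\{1,T-t\}$. As $h\to\infty$,*

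$$\Omega\Big(\frac1{K\ln h}\Big)\le\sup_{\mathcal M\text{ deterministic}}\rho_{\rm all}(\mathcal M)\le O\Big(\frac{\sqrt{\ln h}}{K}\Big),$$

*with constants depending only on $\alpha$. The upper bound uses distributions supported on at most three points.*

## 5 Conclusion and Future Works

Under a worst-case discount, deterministic posted pricing with i.i.d. MHR valuations has asymptotically the same ratio as adversarial online search. Optimizing for identical valuations can cost a further factor $\sqrt h$, while a lottery over about $\ln h$ price functions reduces the total loss to $O(\log h)$.

Two questions remain. One is the optimal MHR ratio as a joint function of $h$ and $\lambda T$. The other concerns sellers who observe rejections and react to them. Such a seller can extract random bits from the arrival times, so Theorems 1, 2, and 7 do not cover that model.

## References

Alijani, R.; Banerjee, S.; Gollapudi, S.; Munagala, K.; and Wang, K. 2020. Predict and match: Prophet inequalities with uncertain supply. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4(1).

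Babaioff, M.; Blumrosen, L.; Dughmi, S.; and Singer, Y. 2017. Posting prices with unknown distributions. *ACM Transactions on Economics and Computation* 5(2).

Babaioff, M.; Dinitz, M.; Gupta, A.; Immorlica, N.; and Talwar, K. 2009. Secretary problems: Weights and discounts. In *SODA*, 1245–1254.

Clemente, J.; Hromkovič, J.; Komm, D.; and Kudahl, C. 2016. Advice complexity of the online search problem. arXiv:1612.09299.

Correa, J.; Dütting, P.; Fischer, F.; and Schewior, K. 2019. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *EC*. arXiv:1811.06114.

El-Yaniv, R.; Fiat, A.; Karp, R.; and Turpin, G. 2001. Optimal search and one-way trading online algorithms. *Algorithmica* 30: 101–139.

Eren, S.; and Maglaras, C. 2010. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management* 9.

Giambartolomei, G.; Mallmann-Trenn, F.; and Saona, R. 2024. IID prophet inequality with random horizon: Going beyond increasing hazard rates. arXiv:2407.11752.

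Kim, J.; and Perchet, V. 2026. Effective horizons for prophet inequalities with discounted i.i.d. rewards. arXiv:2606.30118.

Penumatsa, S.; and Udwani, R. 2026. Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

Romano, G.; Tartaglia, G.; Marchesi, A.; and Gatti, N. 2021. Online posted pricing with unknown time-discounted valuations. In *AAAI*. arXiv:2012.05774.

Samuel-Cahn, E. 1984. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).

# Appendix

In the proofs, "price" means the undiscounted price $q$, and "payment" means $\xi q$.

## A Omitted Proof for the Preliminaries

**Proof of Lemma 1.** (a) We have

$$\max_iV_i\xi(W_i)\le\ell+\sum_i(V_i\xi(W_i)-\ell)_+ .$$

Agents arriving after $u$ contribute zero. Each earlier agent contributes at most $\xi(W_i)(V_i-\ell)_+$. Take expectations and use $\mathbb E(V-\ell)_+=\int_\ell^hG$.

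(b) Let $\tilde A(t)=\theta^{-1}\int_0^t\xi\,q\,G(q)$. Then $\tilde A\ge A$ on $[0,s]$, so

$$R_F(q)\ge\theta\int_0^s\tilde A'e^{-\tilde A}\,dt\ge\theta(1-e^{-Q/\theta}).\qquad\blacksquare$$

## B Omitted Proofs for the Impossibility Results

**Proof of Lemma 2.** *The distributions.* Round the ladder by setting

$$v_i=1+\Delta\Big(i+\Big\lfloor N^2\,\frac{x_i-1}{h-1}\Big\rfloor\Big)\quad(1\le i\le N),\qquad v_0=1,\qquad v_{N+1}=h .$$

Then $v_i+\Delta\le v_{i+1}$ for $0\le i\le N$, and $|v_i-x_i|=O(h/N)$. At most $(N^2+1)^N$ rounded ladders occur.

For $\beta\in[0,B]$, let $F_{x,\beta}$ have hazard rate $\frac1{h-p}+\beta+\gamma(p)$, where $\gamma(p)=\gamma_i$ on $[v_{i-1},v_i)$. This rate is increasing, and

$$G_{x,\beta}(p)=\frac{h-p}{h-1}\exp\Big(-\beta(p-1)-\int_1^p\gamma\Big).$$

By (1), for $1\le i\le N$,

$$(T_i-T_{i-1})\,G_{x,\beta}(v_i)\ge N,\qquad T_i\,G_{x,\beta}(v_i+\Delta)\le T_ie^{-\gamma_{i+1}\Delta}\le N^{-2}.\tag{2}$$

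We take $F_x=F_{x,\beta}$ with one $\beta$ for all ladders. Properties 1–3 hold for any such $\beta$, and we choose it below to obtain Property 4.

*Property 2.* Post $v_i$ in epoch $i$ and refuse to sell at other times. By (2), this earns at least $d_iv_i(1-e^{-N})=d_{i-1}x_i-o_N(1)$.

*Properties 1 and 3.* In epoch $i$, call a price *low* if it is at most $1+\Delta$, *middle* if it lies in $(1+\Delta,v_i+\Delta]$, and *high* otherwise. Consider the modified process in which high prices are always rejected. By (2), it differs from the true process with probability at most $1/N$.

Let $w_i$ be the probability that the modified process sells at a middle price in epoch $i$. Through epoch $i$, that process depends only on $v_1,\dots,v_i$ and on the restriction of $G_{x,\beta}$ to $[1,v_i+\Delta]$. Since $v_i+\Delta\le v_{i+1}$, these are determined by $x_1,\dots,x_i$. This is Property 1.

A low sale pays at most $1+\Delta$. A middle sale in epoch $i$ pays at most $d_{i-1}(v_i+\Delta)=d_ix_i+o_N(1)$. This gives Property 3.

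*Property 4.* For each price function $q$ in the lottery, let $H_i(q,x,\beta)$ be the integral of $G_{x,\beta}(q(t))$ over the times $t<T_i$ at which $q(t)$ is middle. This set of times does not depend on $\beta$. Middle prices exceed $1+\Delta$, so

$$H_i(q,x,\beta+b)\le e^{-b\Delta}H_i(q,x,\beta)=N^{-3}H_i(q,x,\beta).$$

Hence, for each function, rounded ladder, and epoch, at most one $\beta\in\{0,b,2b,\dots,B\}$ has $H_i\in[1/N,N]$. There are at most $N^2(N^2+1)^N=B/b$ such triples, and there are $B/b+1$ candidates. Choose a $\beta$ for which no $H_i$ lies in $[1/N,N]$.

For the $k$-th function, let $\iota_k(x)$ be the first $i$ with $H_i>N$, or $N$ if there is none. Under that function, a middle sale before epoch $\iota_k$ has probability less than $1/N$. A middle sale after it has probability at most $e^{-N}\le1/N$. Averaging over the lottery gives the bound $2/N$. Finally, $H_i$ depends on $x$ only through $x_1,\dots,x_i$, which gives the last assertion. ∎

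**Proof of Theorem 1.** Apply Lemma 2 with $m=1$. Let $\iota$ be the index assigned to the constant ladder $(\sqrt h,\dots,\sqrt h)$. Define $x_i=\sqrt h$ for $i\le\iota$ and $x_i=h$ for $i>\iota$. By Property 4, the index of $x$ is also $\iota$. Properties 3 and 2 give

$$R_{F_x}\le\max\{1,d_\iota\sqrt h\}+o_N(1),\qquad \mathrm{OPT}_{F_x}\ge\max\{\sqrt h,d_\iota h\}-o_N(1).$$

The second bound also holds when $\iota=N$, since $d_N=0$. The second maximum is $\sqrt h$ times the first. ∎

**Proof of Theorem 2.** Let $s=r\int_0^\infty\xi(t)e^{-t}dt$, so that $s\le r$ and $s=r-o_N(1)$. Comparing with the constant price $v$ shows that the mechanism earns at least $sv$ on the point mass at $v$.

Let $t$ satisfy $\xi(t)=s^2$, and let $i$ be its epoch. For large $N$ we have $i<N$. With $|\cdot|$ denoting Lebesgue measure, define

$$Z(u)=\exp\big|\{t'\le t:q(t')\le u\}\big|,\qquad I(v)=\int_0^vZ(u)\,du .$$

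Since $q\ge1$, we have $I(1)=1$.

*A bound on early sales.* Let $F$ be supported in $[v,h]$, let $\sigma$ be the time of sale, and put $S=e^{-A(t)}$. For $u<v$, every agent accepts prices up to $u$. Thus the prices above $u$ contribute $A(t)-\ln Z(u)$ to $A(t)$, and

$$\mathbb P\{\sigma\le t,\ q(\sigma)>u\}\le1-SZ(u).$$

Integrating over $u\in[0,v)$ yields

$$\mathbb E\big[\min\{q(\sigma),v\};\ \sigma\le t\big]\le v-S\,I(v).\tag{3}$$

*What the IV ratio forces.* For the point mass at $v$, we have $S=1/Z(v)$, and a sale after $t$ pays at most $s^2v$. By (3),

$$sv\le v-\frac{I(v)-s^2v}{Z(v)} .$$

The Lipschitz function $J(v)=I(v)-sv$ therefore satisfies $(1-s)vJ'(v)\ge J(v)$ almost everywhere on $[1,h]$. So $J(v)v^{-1/(1-s)}$ is non-decreasing. Since $J(1)=1-s$,

$$I(v)\ge(1-s)\,v^{1/(1-s)}\qquad(1\le v\le h).\tag{4}$$

*The hard distribution.* Let $v=(s^2h/(1-s))^{1-s}$, so that $v/(s^2h)=C_sh^{-s}$. If this quotient is at least $1$, the claim is trivial. Otherwise $v<s^2h$, so $v<h-\Delta$ for large $N$. Also $v^{1/(1-s)}=s^2h/(1-s)>v$, so $v>1$. By (4), $I(v)\ge s^2h$.

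Let $F$ have support $[v,h]$ and hazard rate $\frac1{h-p}+\gamma_{i+1}$ there. By (1), a valuation above $v+\Delta$ arrives before $t$ with probability at most $N^{-2}$. Using (3),

$$R_F\le v-S\,I(v)+\Delta+hN^{-2}+S\,s^2h\le v+o_N(1).$$

Also by (1), posting $h-\Delta$ only in epoch $i+1$ sells with probability at least $1-e^{-N}$. The discount in that epoch is at least $s^2-2/N$. Hence $\mathrm{OPT}_F\ge s^2h-o_N(1)$, and the ratio is at most $C_sh^{-s}+o_N(1)=C_rh^{-r}+o_N(1)$. ∎

**Proof of Corollary 1.** Since $\rho_{\rm IV}(\mathcal M_{\rm C})\ge k$, we show that $k\to1$. If $t_0\ge N/2$, then $q(N/2)\ge1$, which gives

$$k\ge\frac{\Xi(N/2)}{N/2+\ln h}=1-o_N(1).$$

If $t_0<N/2$, then the revenue $k$ at $v=1$ is at least $(1-1/N)(1-e^{-N/2})$. Thus Theorem 2 applies to each fixed $r\in[1/2,1)$ once $N$ is large. Letting $r\to1$ finishes the proof. ∎

**Proof of Theorem 3.** Let $c=\rho_{\rm MHR}(\mathcal M)$. Both claimed bounds are at least $1/h$, so we assume $c\ge1/h$. By Lemma 2, for large $N$, every ladder satisfies

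$$c\,d_{i-1}x_i\le L_N\quad\text{for all }i,\qquad\text{where }L_k:=2+\sum_{j\le k}w_jd_jx_j.\tag{5}$$

We build a ladder in rounds. Suppose that $x_1,\dots,x_a$ are fixed, where $a<N$ and initially $a=0$. By Property 1, these determine

$$z_a:=\frac{2L_a}{c\,d_a}.$$

If $z_a>h$, stop. Otherwise, tentatively set $x_i=z_a$ for all $i>a$. This is a ladder because $z_0=4/c\ge1$ and $z_a$ is non-decreasing in $a$.

For $i>a$, put

$$y_i=\frac{2w_i}{c},\qquad\delta_i=\frac{d_i}{d_a},\qquad\Pi_i=\prod_{j=a+1}^i(1+y_j),$$

and let $\Pi_a=1$. Then $L_k=L_a\big(1+\sum_{a<i\le k}y_i\delta_i\big)$ for $k\ge a$. Inequality (5) at $i=a+1$ gives $\sum_{i>a}y_i\delta_i\ge1$. On the other hand, telescoping gives

$$\sum_{a<i\le k}\frac{y_i}{\Pi_i}=1-\frac1{\Pi_k}<1 .$$

So there is a first $k>a$ with $\delta_k>1/\Pi_k$, and $k<N$ because $d_N=0$. For this $k$,

$$\frac{z_k}{z_a}\le\frac{2-1/\Pi_{k-1}+y_k\delta_k}{\delta_k}\le\Big(2-\frac1{\Pi_{k-1}}\Big)\Pi_k+y_k=2\Pi_k-1\le\prod_{j=a+1}^k(1+2y_j).$$

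Fix $x_{a+1},\dots,x_k$ and start the next round from $k$.

The index increases and stays below $N$, so the process stops. Complete the ladder arbitrarily. Multiplying over the rounds gives

$$h<\frac4c\prod_{j=1}^N\Big(1+\frac{4w_j}{c}\Big).\tag{6}$$

Since $\sum_jw_j\le1$ and $u\le e^{u/2}$ for all $u$, we get $h<\frac4ce^{4/c}\le e^{6/c}$. Thus $c<6/\ln h$.

Now let $\mathcal M$ be an $m$-lottery with $m\le\ln h$, and take $N\ge12h$. By Property 4, the factors in (6) outside $m$ indices have product at most $e^{8/(cN)}<2$. Put $u=4/(cm)$. The first part gives $u>2/3$, so $1+u<\frac52u$. Applying the AM–GM inequality to the remaining factors,

$$h<2mu(1+u)^m\le2m\big(\tfrac52\big)^mu^{m+1}\le(4u)^{m+1}.$$

This rearranges to $c<16/(m\,h^{1/(m+1)})$. ∎

## C Omitted Proofs for the Mechanisms

**Proof of Lemma 3.** The function $D$ is non-increasing, tends to $1$ at zero, and eventually vanishes. Since $0<\ell<h$, there is an integer $j$ with

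$$hD(2^{j+1})\ge\ell>hD(2^{j+2}).$$

Block $j$ is traversed completely because $D(2^{j+1})>0$. Its floor is below $\ell$, so its price falls from $h$ to $\ell$, reaching $\ell$ at some time $s$. All earlier blocks have floors at least $\ell$, and $\xi\ge\ell/h$ up to time $s$. Hence $\xi q^\circ\ge\ell^2/h$ on $(0,s)$.

In block $j$, substitute $p=h(2-2^{-j}\Xi(t))^2$. This gives

$$\int_0^s\xi\,q^\circ G(q^\circ)\,dt\ge2^j\int_\ell^h\frac{p\,G(p)}{2\sqrt{ph}}\,dp\ge2^{j-1}\sqrt{\frac\ell h}\int_\ell^hG .$$

Apply Lemma 1(a) at the time when $\Xi$ reaches $2^{j+2}$, or at $T$ if it never does. We obtain $P_F-\ell\le2^{j+2}\int_\ell^hG$. The first claim now follows from Lemma 1(b) with

$$\theta=\frac{\ell^2}{h},\qquad Q=\frac{P_F-\ell}{8}\sqrt{\frac\ell h}.$$

For the second, take $\ell=P_F/2\le h/2$ and use $\frac14(1-e^{-\sqrt2/8})>\frac1{25}$. ∎

**Proof of Lemma 4.** Let $\tau=\ln2$. During the opening, $e^{-A(t)}\ge e^{-t}\ge1/2$. A change of variables gives

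$$\int_0^\eta\xi\,q\,G(q)\,dt=\frac{\Xi(\eta)}{1+\ln h}\Big(1+\int_1^hG\Big)=\frac{\Xi(\eta)\,\mathbb E[V]}{1+\ln h}.$$

By concavity, $\Xi(\eta)\ge\eta\,\Xi(\tau)$, and the first claim follows.

On $[\eta,\tau)$ the price is $1$, and the revenue there is at least $\xi(\tau)(e^{-\eta}-\frac12)\ge\xi(\tau)(\frac12-\eta)$. The continuation earns at least $\xi(\tau)R'/2$. Therefore

$$R\ge\xi(\tau)\big(\tfrac12-\eta\big)(1+R').$$

Splitting the agents at time $\tau$ gives $P_F\le\Xi(\tau)\mathbb E[V]+\xi(\tau)P'$. Bound the two terms using the two lower bounds on $R$. ∎

**Proof of Theorem 4.** Let $h$ be large. Use the $\eta$-opening with $\eta=h^{-1/4}$, followed by $q^\circ$ in the residual market.

If $P'\ge50\sqrt h$, then Lemma 3 gives $P'/(1+R')\le25h/P'\le\sqrt h/2$.

If $0<P'<50\sqrt h$, apply Lemma 3 with $\ell=(1-\epsilon)P'$ and $\epsilon=60h^{-1/4}\ln h$. The magnitude of the exponent is at least $\epsilon h^{1/4}/(8\sqrt{50})\ge\ln h$. Thus $R'\ge(1-\epsilon)^2(1-1/h)P'^2/h$, and

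$$\frac{P'}{1+R'}\le\frac{P'}{2\sqrt{R'}}\le\frac{\sqrt h}{2(1-\epsilon)\sqrt{1-1/h}} .$$

In both cases, and trivially when $P'=0$, Lemma 4 gives $P_F/R\le\sqrt h\,\big(1+O(h^{-1/4}\ln h)\big)$. ∎

**Proof of Theorem 5.** Write $\tau=\tau_r$ and assume $\xi(\tau)>0$. Let $R$ be the revenue of $\mathcal M_r$. Let $R_1$ be the revenue that the opening would earn without discounting, and let $S=e^{-A(\tau)}$. Then

$$R\ge\xi(\tau)(R_1+SR').$$

The final stretch at price $1$ ensures $S\le1-r$, and so $R_1\ge1-S\ge r$.

For the point mass at $v$, direct integration gives

$$R_1=\int_0^{a\ln v}ve^{-t/a}e^{-t}\,dt+rv^{-a}=rv,\qquad S=(1-r)v^{-a}.\tag{7}$$

Since the benchmark is at most $v$, this proves the IV bound.

*Claim: for every $F$, $R_1+SR'\ge(R')^{1-r}$.* If $R'\le1$, the left side is at least $r+(1-r)R'$, and the weighted AM–GM inequality applies.

Otherwise, let $v=(R')^{1-r}\in(1,h]$, and let $t_v$ be the time at which the price reaches $v$. Let $\Phi$ solve $\Phi'=\Phi-q$ with $\Phi(\tau)=R'$. This is the undiscounted payoff from time $t$ onward when every agent accepts and an unsold item is worth $R'$. On the final stretch, $\Phi\ge1=q$. Before that stretch, (7) and AM–GM give

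$$\Phi(t)=r\,q(t)+(1-r)\,q(t)^{-a}R'\ge v,$$

with equality at $t_v$. Hence $\Phi\ge q$ on $[t_v,\tau)$. On that interval,

$$(e^{-A}\Phi)'+q\,G(q)\,e^{-A}=e^{-A}\,(1-G(q))\,(\Phi-q)\ge0 .$$

Integrating shows that sales after $t_v$, together with the term $SR'$, contribute at least $ve^{-A(t_v)}$ to $R_1+SR'$. Earlier sales contribute at least $v(1-e^{-A(t_v)})$. This proves the claim.

*Agents after the opening.* By the claim and Lemma 3, using $r\ge1/2$ and $P'\le h$,

$$R\ge\xi(\tau)\Big(\frac{P'^2}{25h}\Big)^{1-r}\ge\frac{\xi(\tau)\,P'}{5h^r}.$$

*Agents during the opening.* Let $X$ be their largest initial valuation, or $0$ if none arrives. For $u\in[e,h]$, the decreasing price spends time at least $a$ in $[u/e,u]$. So the opening sells at a price of at least $u/e$ with probability at least $1-e^{-aG(u)}$. Since $\tau\le a(1+\ln h)$,

$$\mathbb P\{X\ge u\}=1-e^{-\tau G(u)}\le(1+\ln h)\big(1-e^{-aG(u)}\big).$$

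Integrating over $u$ and using $R_1\ge1/2$,

$$\mathbb E[X]\le e+e(1+\ln h)R_1\le e(3+\ln h)R_1\le9\sqrt h\,R_1 .$$

Altogether, $P_F\le\mathbb E[X]+\xi(\tau)P'\le14\,h^rR/\xi(\tau)$. ∎

**Proof of Theorem 6.** Let $\theta=h^{1/(m+1)}$. After the $\frac14$-opening, use the constant price $\theta^j$, with $j$ uniform in $\{1,\dots,m\}$.

Consider the agent with the largest discounted valuation in the residual market. Its initial valuation is either below $\theta$ or in $[\theta^j,\theta^{j+1}]$ for some $1\le j\le m$. In the second case, the price $\theta^j$ sells no later than this agent's arrival. It therefore collects at least a $1/\theta$ fraction of that agent's discounted valuation. Hence

$$P'\le\theta(1+mR')\le m\theta(1+R').$$

Also $1+\ln h=1+(m+1)\ln\theta\le2m\theta$. Lemma 4 gives $P_F/R\le8(1+\ln h)+4m\theta\le20m\theta$. ∎

## D Omitted Proof for the Hyperbolic Discount

**Proof of Theorem 7.** Let $h$ be large in terms of $\alpha$, and put $U=h/K$. Then $U^{1-\alpha}=K$ and $hU^{-\alpha}=K^2$. Rescale time to unit arrival rate, keeping the symbol $\lambda$ for the original rate. Since $T\ge h^{1/\alpha}$ in the original units,

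$$\xi(t)\le(1+t/\lambda)^{-\alpha},\quad\text{with equality whenever the right side is at least }1/h.\tag{8}$$

*Upper bound.* Fix $q$. We use a distribution on $\{1,K,h\}$, with $G=g$ on $(1,K]$ and $G=g'\le g$ on $(K,h]$.

Let $s(y)$ be the first time by which $q$ has spent total time $y$ in $(1,K]$, or $\infty$ if this never happens. Put

$$\phi(y)=\max\{1/K,\ \xi(s(y))\}.$$

This function is non-increasing and left-continuous. Thus $\sqrt y\,\phi(y)$ attains its maximum over $[0,K^2\ln K]$ at some $y^*$. Comparing with the right endpoint gives $y^*\ge\ln K$. Set

$$\delta=\phi(y^*),\qquad g=\frac{\ln K}{y^*}\in[K^{-2},1].$$

For all $y>0$, we have $\phi(y)\le\delta(1+\sqrt{y^*/y})$. Therefore sales at prices in $[1,K]$ contribute at most

$$1+K\int_0^\infty\phi(y)\,ge^{-gy}\,dy\le K\delta\big(2+\sqrt{\pi\ln K}\big).\tag{9}$$

If $\delta=1/K$, take $g'=0$, so that (9) bounds the whole revenue. Since $\lambda g\ge1$, posting $K$ on $[0,\lambda]$ earns at least $K/4=K^2\delta/4$.

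If $\delta>1/K$, let $t^*=s(y^*)$. By (8), $\delta=(1+t^*/\lambda)^{-\alpha}$. Take

$$u=(\lambda+t^*)U,\qquad g'=1/u\le1/h\le g .$$

Then $h(u/\lambda)^{-\alpha}=K^2\delta$, and (8) gives $h\xi(u)\ge K^2\delta/2$. So posting $h$ on $[0,u]$ earns at least $K^2\delta/4$.

In this second case we must also bound the revenue of $q$ from prices above $K$. Before $t^*$, it is at most

$$\frac{h\,\Xi(t^*)}{u}\le\frac{h(\lambda+t^*)\delta}{(1-\alpha)u}=\frac{K\delta}{1-\alpha}.$$

The item is unsold at $t^*$ with probability at most $e^{-gy^*}=1/K$. The next agent with valuation $h$ then arrives after an exponential time with mean $u$. So the revenue from these prices after $t^*$ is at most

$$\frac hK\int_0^\infty(t/\lambda)^{-\alpha}\,\frac{e^{-t/u}}{u}\,dt=\Gamma(1-\alpha)\,K\delta .$$

In both cases, $R_F(q)=O(K\delta\sqrt{\ln h})$ and $\mathrm{OPT}_F\ge K^2\delta/4$.

*Lower bound.* Use the $\frac14$-opening. By Lemma 4, it suffices to find a price function for the residual market with $P'\le16K\ln h\,(1+R')$.

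From now on, $\xi$ and $\Xi$ refer to the residual market. Put

$$\mu=\frac{\lambda+\ln2}{1-\alpha},\qquad z(t)=1+\frac{\Xi(t)}{\mu}.$$

By (8) and integration, $\xi=z^{-\alpha/(1-\alpha)}$ until this value falls below $2/h$. While $z\in[2^j,2^{j+1})$ for an integer $j\ge0$, post

$$q=h\,(K/h)^{2^{-j}z-1}.$$

Each such block is a markdown from $h$ to $K$.

If $P'\le2K$, there is nothing to prove. Otherwise let $\ell=P'/2>K$ and $z_\ell=(h/\ell)^{(1-\alpha)/\alpha}$. At $z=z_\ell$ we have $h\xi=\ell$, so Lemma 1(a) gives

$$\ell\le\mu z_\ell\int_\ell^hG.$$

Let $j$ be the largest non-negative integer with $2^{j+1}\le z_\ell/K$, or $j=0$ if there is none. In both cases $2^j\ge z_\ell/(4K)$. Let $s$ be the time at which the price in block $j$ reaches $\ell$.

Every payment before $s$ is at least $\ell/K$. In the first case, $q\ge K$ and $\xi\ge(z_\ell/K)^{-\alpha/(1-\alpha)}=\ell/K^2$. In the second, $q\ge\ell$ and $\xi\ge2^{-\alpha/(1-\alpha)}\ge1/K$. Moreover,

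$$\int_0^s\xi\,q\,G(q)\,dt\ge\frac{\mu2^j}{\ln h}\int_\ell^hG\ge\frac{\ell}{4K\ln h}.$$

Lemma 1(b) now gives

$$R'\ge\frac\ell K\big(1-e^{-1/(4\ln h)}\big)\ge\frac{\ell}{8K\ln h}=\frac{P'}{16K\ln h}.\qquad\blacksquare$$
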